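\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tp}{^{\mathrm T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Near-Optimal Guaranteed Attitude Estimation under Gravity\\ Requires Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory needed for deterministic attitude estimation of a rigid body, with bounded attitude and angular velocity measurement errors, is studied. A filter must return a set that contains the true state. It is called near-optimal if the size of this set is within a constant factor of the size of the exact feasible set for a slightly enlarged error bound. For an open set of 3D pendulums, under arbitrarily weak gravity, near-optimal filtering of $T$ measurements is shown to require $\Theta(T)$ bits, which is the cost of storing the whole record. With less memory, there are data that determine the state to exponentially small error, on which the filter improves on a single measurement by only a constant factor. Without gravity, $O(\log^2T)$ bits suffice for the same sensors and the same tumbling initial conditions. The lower bound is obtained from tangencies of the attitude flow that lock the energy and the vertical angular momentum to exponential accuracy.
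\end{abstract}

\section{Introduction}

A spacecraft or robot that must respect a pointing constraint needs a bound on its attitude as well as an estimate of it. When the sensor errors are bounded, the best possible bound is the set of all states that agree with the dynamics and with every past measurement. Recursive filters replace this set by a summary of fixed size. Sanyal, Lee, Leok and McClamroch~\cite{SLLM} do so for a rigid body in a potential field, using an ellipsoid whose size is minimized at each step. In this paper, we ask whether any short summary can stay close to the best possible bound over many steps. For nearly isotropic bodies in uniform gravity, we prove that none can. The result has three main features: (1) it applies to every recursive filter with guaranteed containment, whatever sets it uses and however much it computes, (2) it shows that losing only a constant factor in accuracy takes as much memory, up to a constant, as storing all the measurements, and (3) the cost is caused by the potential, since without gravity a logarithmic number of stored measurements is enough.

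State bounding estimation goes back to \cite{Sch,BR}. Optimal one-step ellipsoidal updates are given in \cite{MN,DWP}, and current methods for nonlinear systems are compared in~\cite{HA}. The closest work on the attitude problem is \cite{LCSLM}, which argues from simulations and from the geometry of the flow that chaos in the 3D pendulum prevents efficient and accurate propagation of uncertainty ellipsoids. It gives no lower bound for filters. Entropy bounds for estimation \cite{Sav,LM} concern the rate of a channel from the sensor, and the results of \cite{LN} concern what the data themselves cannot reveal. Here the data do reveal the state, and the question is how much of them must be retained. Space complexity has been studied for itineraries of the tent map~\cite{OK}. Convex hulls in fixed dimension, which are dual to the sets arising from linearized constraints, can be approximated in one pass by storing boundedly many numbers~\cite{Chan}. We know of no earlier linear memory bound for guaranteed estimation of a mechanical system.

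The proof draws on several ideas from dynamics: the splitting of the separatrices of the Euler top~\cite{Zig}, the separatrix map~\cite{PT}, and the anti-integrable description of orbits~\cite{AA}. Persistence of tangencies is due to Newhouse~\cite{New}, and was established for strongly chaotic standard maps in~\cite{Dua}. Our construction of tangencies is modeled on the recurrence argument of~\cite{MY}. Tangencies that unfold in opposite directions are the subject of~\cite{KKY}. The versions needed here are proved directly.

The paper is arranged as follows. Section 2 formulates attitude estimation with limited memory. Section 3 analyzes the flow under gravity and proves the linear lower bound, Theorem~\ref{thm:main}. Section 4 constructs the filter for the torque-free body, Theorem~\ref{thm:free}. Section 5 concludes, and two calculations are given in the appendices.

\section{Attitude estimation with limited memory}

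\subsection{Equations of motion}

The state is $x=(C,\omega)\in\SO\times\R^3$, and the inertia matrix is $J=\mathrm{diag}[J_1,J_2,J_3]$ with $0<J_1<J_2<J_3$. Let $\Gamma=C\Tp e_3$ be the vertical direction in the body frame. The potential is $U=\delta\,\rho\Tp\Gamma$, where $\rho$ locates the center of mass and $\delta\ge0$ is the weight. With $S(a)b=a\times b$, the equations of this 3D pendulum are
\begin{equation}\label{eom}
J\dot\omega+\omega\times J\omega=\delta\,\Gamma\times\rho,\qquad \dot C=CS(\omega).
\end{equation}
We write $\Pi=J\omega$, $G=\|\Pi\|$ and $\n=(n_1,n_2,n_3)=\Pi/G$. The energy and the vertical momentum $\mu=\Pi\Tp\Gamma$ are conserved. Define
\[
a_1=J_1^{-1}-J_2^{-1},\qquad a_3=J_2^{-1}-J_3^{-1},\qquad \nu=\frac1{J_2\sqrt{a_1a_3}}.
\]
Thus $\nu$ is the ratio of the spin rate to the instability rate for a free spin about the intermediate axis. Fix $b\in(0,1)$. The initial state is known to lie in the set of tumbling states
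\[
\K=\left\{(C,\omega)\ \Big|\ \tfrac12\le G\le2,\ \ -ba_3\le a_1n_1^2-a_3n_3^2\le ba_1\right\}.
\]
The attitude is unrestricted. For $b$ near $1$, the only directions $\n$ omitted are those close to the two stable axes. A \emph{trajectory} is a solution of (\ref{eom}) that starts in $\K$.

\subsection{Uncertainty model}

As in \cite{SLLM}, ellipsoids are defined in exponential coordinates. Fix a positive definite matrix $P\in\R^{6\times6}$. For $x=(C,\omega)$ and $y=(\tilde C,\tilde\omega)$, put
\[
d(x,y)=\|v\|,\qquad v=P^{-1/2}\begin{bmatrix}\zeta\\ \omega-\tilde\omega\end{bmatrix},\qquad C=\tilde C\exp S(\zeta),\quad\|\zeta\|\le\pi.
\]
We call $v$ the coordinates of $x$ centered at $y$. The function $d$ is symmetric. Between points within $O(r)$ of $y$, it equals the Euclidean distance in these coordinates up to a factor $1+O(r)$. Diameters are measured with $d$.

Fix a sampling period $\tau>0$ and write $x_j=x(j\tau)$. Each measurement $y_j$ places the state in the ellipsoid with uncertainty matrix $r^2P$, that is, $d(x_j,y_j)\le r$. The exact feasible set of a record $y_0,\dots,y_N$ is
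\[
\X_N(r)=\{x_N\mid x\text{ is a trajectory and }d(x_j,y_j)\le r\text{ for }0\le j\le N\}.
\]
The record is \emph{consistent} if this set is nonempty.

\subsection{State bounding filters}\label{sec:filters}

A \emph{filter with $B$ bits} for the horizon $T$ has at most $2^B$ memory states. Its new memory state is an arbitrary function of $j$, the old memory state, and $y_j$. Its output is a set $\hat\X_j$, which is an arbitrary function of $j$ and the new memory state. These functions may depend on $T$ and on all parameters of the problem.

The filter is \emph{guaranteed} if $\X_N(r)\subset\hat\X_N$ for every consistent record with $N\le T$. It is \emph{$(R,\eps)$-optimal} if, on these records, it also satisfies
\[
\diam\hat\X_N\le R\,\diam\X_N((1+\eps)r).
\]
For a small ellipsoid, the diameter is comparable to the square root of the trace of its uncertainty matrix. This criterion therefore agrees, up to constants, with the measure of size in \cite{SLLM}.

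The allowance $\eps\in(0,1]$ lets the filter round its real-valued input. By conservation of energy, all consistent measurements lie in a compact set. For small $r$, we can therefore replace $y_j$ by a point $y_j'$ of a fixed finite set, so that
\begin{equation}\label{round}
|d(x,y_j)-d(x,y_j')|\le\eps r/4\quad\text{whenever either distance is at most }3r.
\end{equation}
A trajectory \emph{fits} $y_j'$ if $d(x_j,y_j')\le(1+\eps/4)r$. A filter can store every $y_j'$ and return the current states of the trajectories that fit all of them. This takes $O(T)$ bits and gives
\begin{equation}\label{sandwich}
\X_N(r)\subset\hat\X_N\subset\X_N((1+\eps)r).
\end{equation}
Hence $(1,\eps)$-optimal filtering is always possible with linear memory.

\section{Attitude estimation under gravity}

In this section we show that linear memory is necessary. The argument has three stages: reduction of the flow to a return map, construction of motions whose observation locks the two conserved quantities, and comparison of two records that a small filter cannot distinguish.

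\subsection{Flow near the separatrix}

Write the energy as $G_0^2/(2J_2)$. After momenta are scaled by $G_0$ and time by $1/G_0$, the remaining parameters are $\tilde\delta=\delta/G_0^2$ and $\tilde\mu=\mu/G_0$. We take $0<\tilde\mu<1$ and use Andoyer variables~\cite{Dep}. Let $g$ and $\chi$ be the angles conjugate to $G$ and $\mu$. The angle $\chi$ is cyclic, and without gravity
\begin{equation}\label{gdot}
\dot g=\frac G{J_2}+\frac{Ga_1n_1^2}{n_1^2+n_2^2}>0.
\end{equation}
For small $\tilde\delta$ we may thus use $g$ as time on an energy level. This gives an analytic $2\pi$-periodic system with one degree of freedom, whose Hamiltonian is $-G$ expressed through the energy equation. At $\tilde\delta=0$ it is autonomous and independent of $\tilde\mu$. It has saddles at $\n=\pm e_2$ with exponents $\pm1/\nu$. We follow orbits just inside the cycle formed by the two separatrix arcs with $n_1>0$.

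We use Moser's normal form theorem \cite{Mos}, in the form with parameters used for separatrix maps~\cite{PT}. It states that, near a hyperbolic periodic orbit with positive multipliers of such a system, there are analytic $2\pi$-periodic canonical coordinates $(q_1,q_2)$ in which the Hamiltonian is a function $I(q_1q_2)$ with $I(0)=0$. The coordinates depend analytically on the parameters. We choose them to reduce at $\tilde\delta=0$ to fixed autonomous coordinates, so that $I=1-G$ there. The inside of the cycle has $I>0$.

Take entrance and exit sections $q_1=\mathrm{const}$ and $q_2=\mathrm{const}$ at each saddle, with coordinates $(g,I)$. Between them $I$ is constant, and integration of the normal form shows that $g$ increases by
\begin{equation}\label{local}
-\big(\nu+O(I+\tilde\delta)\big)\log I+\mathrm{const}+O(I+\tilde\delta).
\end{equation}
Along the arc that ends at $\pm e_2$, the map from exit to entrance is
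\begin{equation}\label{global}
\begin{aligned}
g&\mapsto g+\mathrm{const}+O(|I|+\tilde\delta),\\
I&\mapsto I+J_2\tilde\delta\Big(\mp2\rho_2\tilde\mu+A_\pm\sqrt{1-\tilde\mu^2}\,\sin(g+\mathrm{const})\Big)+O(\tilde\delta|I|+\tilde\delta^2).
\end{aligned}
\end{equation}
All the $O$-terms are analytic, and the terms marked const do not depend on $\tilde\delta$ or $\tilde\mu$. The first order term is the Melnikov integral, computed in Appendix~\ref{app:mel}. With $b_1=\sqrt{a_3/(a_1+a_3)}$ and $b_3=\sqrt{a_1/(a_1+a_3)}$, its amplitudes are
\begin{equation}\label{amp}
A_\pm=\pi\nu\left(\frac{(b_1\rho_1\pm b_3\rho_3)^2}{\sinh^2(\pi\nu/2)}+\frac{\rho_2^2}{\cosh^2(\pi\nu/2)}\right)^{1/2}.
\end{equation}

Assume $\rho_2\ne0$. Call an arc the first one if $\mp\rho_2>0$ on it, and call the other the second. Let $A_1,A_2$ be their amplitudes, and set $\kappa=A_2/A_1$. Let $\ph$ and $\psi$ be the arguments of the sine in (\ref{global}) on the first and second arcs. For a small constant $I_0>0$, define a coordinate $z$ and parameters $p=(\theta,K)$ by
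\begin{equation}\label{scale}
I=\frac{I_0z}{\nu},\qquad 2J_2|\rho_2|\tilde\delta\tilde\mu=I_0\Big(1-\frac\theta\nu\Big),\qquad J_2A_1\tilde\delta\sqrt{1-\tilde\mu^2}=\frac{I_0K}{\nu}.
\end{equation}
For fixed $\delta>0$, the pair $p$ is a local coordinate system for the energy and the vertical momentum, where $K>0$ and $\theta<\nu$. For fixed $p$, the number $\tilde\mu$ is independent of $I_0$, and $\tilde\delta$ is proportional to $I_0$.

Start at the beginning of the first arc with coordinates $(\ph,z)$. By (\ref{local}) and (\ref{global}), the phase at the beginning of the second arc, and the value of $z$ at its end, are
\begin{align*}
\psi&=\ph+(\mathrm{const}-\nu\log I_0)-\nu\log\Big(1+\frac{z-\theta+K\sin\ph}{\nu}\Big)+o(1),\\
z'&=z+K\sin\ph+\kappa K\sin\psi+o(1).
\end{align*}
Here $(z,p)$ ranges over a fixed compact set, $\nu$ is large, and $o(1)$ tends to zero in $C^2$ as $I_0\to0$. We restrict $I_0$ to the geometric progression, of ratio $e^{2\pi/\nu}$, on which $\mathrm{const}-\nu\log I_0\in2\pi\mathbb Z$. Letting $I_0\to0$, and then $\nu\to\infty$ and $\kappa\to\kappa_0$, gives the limiting map
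\begin{equation}\label{model}
\psi=\ph+\theta-z-K\sin\ph,\qquad z'=Z(\ph,z,p)=z+K\sin\ph+\kappa_0K\sin\psi.
\end{equation}

The passage by the remaining saddle completes the cycle, provided $z'>0$. Fix $z_*>0$. Modulo $2\pi$, the new value of $\ph$ is $\Phi+\Theta(z',p)$, where
\[
\Phi=\psi+o(1),\qquad \Theta(z,p)=-\nu\log(z/z_*)+\sigma_0+o(1),\qquad 0\le\sigma_0<2\pi.
\]
We replace $z$ by the \emph{level} $h=\Theta(z,p)/\nu$. Let $E^0=(\Phi^0,H^0)$ be the map (\ref{model}) written in the limiting coordinate $h=-\log(z/z_*)$.

Finally, given $p_0$ and any small $\delta$, we can choose $I_0$ in the progression so that $G_0^2=\delta/\tilde\delta\in[1,e^{2\pi/\nu}]$ at $p_0$. The orbits considered then lie in $\K$. We have obtained the following statement.

\begin{proposition}\label{prop:map}
Fix $\kappa_0,z_*,h_*>0$ and $p_0=(\theta_0,K_0)$ with $K_0>0$, such that $Z>0$ for $|h|\le4h_*$ and $p=p_0$. Let $\iota>0$ be small. Suppose that $\rho_2\neq0$, and that $1/\nu$ and $|\kappa-\kappa_0|$ are sufficiently small. Then, for all sufficiently small $\delta>0$, the flow has a transverse section with smooth coordinates $(\ph,h,p,\chi)$, in which $p$ is conserved and the return map is
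\begin{equation}\label{return}
(\ph,h)\mapsto(\Phi+\nu H,\ H),\qquad (\Phi,H)=E(\ph,h,p).
\end{equation}
On the set $|h|\le4h_*$, $\|p-p_0\|\le\iota$, we have $\|E-E^0\|_{C^2}\le\iota$. Orbits starting in this set stay in $\K$ until they return.
\end{proposition}

\subsection{Folds}

A \emph{fold} is a point $(u_i,\ell_i)$ at which $\partial_\ph H^0=0$ and $\partial_\ph^2H^0\ne0$, for $p=p_0$. We set, at this point,
\[
\ell_i'=H^0,\qquad \sigma_i=-\sign\partial^2_\ph H^0,\qquad V_i=\sigma_i\nabla_pH^0.
\]
To first order, a transition from level $\ell_i$ to level $\ell_i'$ near the fold is possible only if $V_i\Tp(p-p_0)\ge0$. This inequality comes from the dynamics, so enlarging the measurement error does not relax it. We need three such inequalities that enclose a point.

Let $D^+(\ph,h)$ and $D^-(\psi,h)$ be the changes of level under $E^0$ and its inverse, at $p=p_0$.

\begin{lemma}\label{lem:folds}
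If $\kappa_0\neq1$, then $p_0,z_*,h_*$ can be chosen as in Proposition~\ref{prop:map} so that the following hold.
\begin{enumerate}
\item[(a)] On each circle $|h|\le4h_*$, both $D^+$ and $D^-$ take both signs, and $|D^\pm|<h_*$.
\item[(b)] There are three folds with $|\ell_i|,|\ell_i'|<h_*$, at each of which $\partial_hH^0$ is irrational.
\item[(c)] There is $c_V>0$ such that $\min_iV_i\Tp v\le-c_V\|v\|$ for all $v\in\R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $K=K_0>|1-1/\kappa_0|$ and put $t=1-K\cos\ph$. For $t>0$, the equation $\partial_\ph Z=0$ is equivalent to $\kappa_0K\cos\psi=1-1/t$. At such a point, differentiation of (\ref{model}) gives
\[
\partial_\ph^2Z=-\frac Kt(\sin\ph+\kappa_0t^3\sin\psi),\qquad
\nabla_pZ=\frac1t\big(t-1,\ \sin\ph+\kappa_0t\sin\psi\big),\qquad \partial_zZ=\frac1t.
\]
The vector $V$ of a fold is therefore a positive multiple of
\begin{equation}\label{normal}
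\sign(\sin\ph+\kappa_0t^3\sin\psi)\,\big(t-1,\ \sin\ph+\kappa_0t\sin\psi\big).
\end{equation}
For $t$ near $1/\kappa_0$, take the solution with $\sin\ph>0>\sin\psi$. Then
\[
K(\sin\ph+\kappa_0t\sin\psi)=\sqrt{K^2-(1-t)^2}-\sqrt{K^2\kappa_0^2t^2-(1-t)^2},
\]
which changes sign at $t=1/\kappa_0$. At that value $\sin\psi=-\sin\ph$, so the argument of the sign in (\ref{normal}) is $(1-t^2)\sin\ph\neq0$. We can thus choose $t$ near $1/\kappa_0$ so that (\ref{normal}) has a nonzero first component and a negative second component. This gives the first fold. The second is obtained from $(\ph,\psi)\mapsto(-\ph,-\psi)$, which reverses only the first component. The third is $\ph=\psi=\pi/2$, where (\ref{normal}) equals $(0,1+\kappa_0)$. The origin is interior to the convex hull of these three vectors, which gives (c).

Each chosen pair $(\ph,\psi)$ is realized by $z\equiv\theta+\ph-\psi-K\sin\ph\pmod{2\pi}$, and we take $z$ within $\pi$ of $z_*$. Put $h_*=2((1+\kappa_0)K+\pi)/z_*$. Since $|Z-z|\le(1+\kappa_0)K$, all the required bounds hold when $z_*$ is large. At the three folds $Z-z=K(\sin\ph+\kappa_0\sin\psi)\ne0$. Hence $\partial_hH^0=z/(tZ)$ is rational for only countably many $\theta$, and a suitable $\theta_0$ gives (b).

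On a circle of constant $z$, or of constant $z'$, each of $\ph$ and $\psi$ takes every value modulo $2\pi$. Since $\kappa_0\neq1$, one term of $\sin\ph+\kappa_0\sin\psi$ has the larger amplitude. Its extreme values give both signs, which proves (a).
\end{proof}

We fix these choices. By compactness there is $c_0\in(0,h_*/2)$ such that, on every circle $|h|\le4h_*$, the ranges of $D^+$ and $D^-$ contain $[-2c_0,2c_0]$.

\subsection{Itineraries}

The remaining constants are chosen in the following order: a small $c_1>0$ depending only on $E^0$, then a small $\lambda>0$, and then $\iota$ and $1/\nu$ sufficiently small. Until Section~\ref{sec:memory}, implied constants depend only on $E^0$ and $c_1$. We always assume $\|p-p_0\|\le\iota$.

\emph{Chains:} A \emph{regular step} is a transition $(\bar\psi,\bar h')=E^0(\bar\ph,\bar h,p_0)$ with $|\bar h|,|\bar h'|\le3h_*$ and $|\partial_\ph H^0|\ge c_1$. Its phases are represented by numbers in $[-4,4]$. By the implicit function theorem, there is $c_2>0$ such that $H(\ph,h,p)=h'$ has a unique solution $\ph$ near $\bar\ph$ whenever $h,h'$ are within $2c_2$ of $\bar h,\bar h'$. This defines functions $\ph(h,h',p)$ and $\psi(h,h',p)=\Phi(\ph,h,p)$ with values in $[-5,5]$. Their first and second derivatives are bounded, and $\partial_{h'}\ph$ and $\partial_h\psi$ are bounded away from zero.

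A \emph{chain} of length $k\ge0$ consists of $k$ regular steps and integers $m_0,\dots,m_k$. The nominal levels $2\pi m_{j-1}/\nu$ and $2\pi m_j/\nu$ must be within $c_2$ of the two levels of the $j$th step. Write $\ph_j,\psi_j$ for the functions of that step, evaluated at $(h_{j-1},h_j,p)$. The points $(\ph_{j+1},h_j)$ form an orbit of (\ref{return}) when
\begin{equation}\label{chain}
\nu h_j=2\pi m_j+\ph_{j+1}-\psi_j,\qquad 0\le j\le k.
\end{equation}
The boundary values $\psi_0=\xi$ and $\ph_{k+1}=\eta$ are prescribed in $[-10,10]$. The next lemma is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Equations (\ref{chain}) have a unique solution. The following hold uniformly in the chain and its length.
\begin{enumerate}
\item[(a)] We have $|h_j-2\pi m_j/\nu|\le20/\nu$. The first and second derivatives of $h_j$ in $(\xi,\eta,p)$ are $O(1/\nu)$. Moreover, $|\partial_\xi h_j|=O(4^{-j}/\nu)$ and $|\partial_\eta h_j|=O(4^{j-k}/\nu)$.
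\item[(b)] The derivatives $\partial_\xi h_k$ and $\partial_\eta h_0$ do not vanish. For fixed $p$, each varies with $(\xi,\eta)$ by a factor $1+O(1/\nu)$.
\item[(c)] Adding a step on the left multiplies the magnitude of the first derivative in (b) by $(1+O(1/\nu))|\partial_h\psi|/\nu$. Adding one on the right multiplies that of the second by $(1+O(1/\nu))|\partial_{h'}\ph|/\nu$. Here $\psi,\ph$ belong to the new step.
\end{enumerate}
\end{lemma}

Any two nominal levels in $[-2h_*,2h_*]$ can be joined by a chain of bounded length. To see this, let $|h-h''|\le c_0$. Every $h'$ within $c_0$ of $h$ can be reached from $h$ by $E^0$, and from $h''$ by its inverse. The values $h'$ attained at points with $|\partial_\ph H^0|<c_1$ have measure $O(c_1)$, with a constant depending only on $E^0$. For small $c_1$, some $h'$ therefore gives two regular steps from $h$ to $h''$. We repeat this and round the intermediate levels to nominal ones. In particular, there is a two-step chain $\Z$ that begins and ends with the integer $0$.

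\emph{Blocks:} A \emph{block} of type $i$ consists of an incoming chain, the $i$th fold, and an outgoing chain. The two nominal levels adjacent to the fold must be within $\lambda^3$ of $\ell_i$ and $\ell_i'$. The phases of the fold are represented in $[-\pi,\pi]$, and its phase variable is $u\in U_i=[u_i-\lambda,u_i+\lambda]$.

Let $h$ be the last level of the incoming chain with boundary values $(\xi,u)$. Let $h'$ be the first level of the outgoing chain with boundary values $(\Phi(u,h,p),\eta)$. The two pieces form one orbit exactly when the mismatch
\[
F(u;\xi,\eta,p)=\sigma_i\big(H(u,h,p)-h'\big)
\]
vanishes. Put $F^{\max}(\xi,\eta,p)=\max_{u\in U_i}F$. Taylor expansion at the fold and Lemma~\ref{lem:chain} give three properties.
\begin{enumerate}
\item[(F1)] $\partial_u^2F$ lies between two negative constants, and $F<0$ at both ends of $U_i$.
\item[(F2)] $\nabla_pF=V_i+O(\lambda)$.
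\item[(F3)] For fixed $p$, the derivatives $\partial_\xi F$ and $\partial_\eta F$ have constant signs. Their magnitudes are $(1+O(\lambda))\alpha$ and $(1+O(\lambda))\beta$, for numbers $\alpha,\beta>0$ independent of $(u,\xi,\eta)$. Each of these numbers is $O(4^{-k}/\nu)$, where $k$ is the length of the corresponding chain.
\end{enumerate}
For (F1), note that $F=-\frac12|\partial_\ph^2H^0|\lambda^2+O(\lambda^3)$ at the ends. For (F3), note that $\partial_\xi F=\sigma_i(\partial_hH+O(1/\nu))\partial_\xi h$. Difference quotients of $F^{\max}$ satisfy the same bounds as the derivatives in (F2) and (F3).

\subsection{Locking the energy and momentum}

We now show that the threshold $F^{\max}=0$ can be placed at any desired parameter, using arbitrarily long chains.

\begin{lemma}\label{lem:tune}
For every $p$, every type $i$ and every $k\ge1$, there is a block with both chains of length $k$ such that $F^{\max}(\xi,\eta,p)=0$ for some $\xi,\eta\in[-4,4]$. Its first and last nominal levels lie in $[-2h_*,2h_*]$.
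\end{lemma}

\begin{proof}
We extend the two chains alternately, keeping $\alpha$ and $\beta$ far apart. One boundary phase can then be chosen freely while the other hardly moves.

\emph{Admissible phases.} At a level $h$, call a phase \emph{admissible with slope $s$} if
\[
|h+D|<2h_*-c_0/2,\qquad 0.9s<|D'|<1.1s.
\]
Here $D=D^-$ at the left end, $D=D^+$ at the right end, and the prime is the phase derivative. Let $|h|\le2h_*$, and consider the extreme value of $D$ whose sign points toward level zero. Between this extremum and the nearest point with $|D|=c_0$, the quantity $|D'|$ takes every value in $(0,c_0/2\pi]$. For each such slope $s$ there is consequently an interval of admissible phases, with center in $[-\pi,\pi]$ and radius $w(s)\in(0,\frac12]$. By uniform continuity, we can take $w(s)$ independent of $h$, and require admissibility at all levels within $w(s)$ of $h$.

Set $s=c_0/8\pi$ and $w=\min\{w(s/4),w(s),w(4s)\}$. Choose $s'\in(0,s)$ with $s'/(s|\partial_hH^0|)\le w/40$ at all three folds. Fix $c_1$ so small that admissible phases with slopes $s',s/4,s,4s$ give regular steps.

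\emph{Sliding.} Suppose $F^{\max}=0$. By (F3), we can move $\eta$ anywhere in $[-4,4]$ and keep this equality by moving $\xi$ by at most $10\beta/\alpha$, provided this number is less than $1$. The same holds with the two sides exchanged.

\emph{Extending.} Suppose that $F^{\max}=0$, with maximizer $u^*$, and that $\eta$ is admissible. Append the regular step at the last point of the orbit. Choose the new integer and the new boundary phase in $[-\pi,\pi]$ so that (\ref{chain}) continues this orbit. By uniqueness, the new mismatch equals $F(u;\xi,\eta(u),p)$, where $\eta(u^*)=\eta$ and $d\eta/du=O(1/\nu)$. It vanishes at $u^*$ and has derivative $O(\beta/\nu)$ there. By (F1), its maximum is $O(\beta^2/\nu^2)$.

By Lemma~\ref{lem:chain}(c), the new $\beta$ is the old one divided by $\nu|D'|$, up to a factor close to $1$. A change of $O(\beta/\nu)$ in the new boundary phase therefore restores $F^{\max}=0$. Extension on the left is the same, with $\alpha$ in place of $\beta$. Admissibility keeps the nominal end levels in $[-2h_*,2h_*]$.

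\emph{Starting.} Take two chains of length zero, with integers $m,m'$, and put $\xi^*=2\pi m-\xi$ and $\eta^*=2\pi m'+\eta$. By (\ref{chain}), $F^{\max}=0$ is equivalent to
\[
\eta^*=\sigma_i\max_{u\in U_i}\ \sigma_i\,(\nu H+\Phi)\big(u,(\xi^*+u)/\nu,p\big).
\]
All difference quotients of the right side in $\xi^*$ are within $O(\lambda)$ of the irrational number $\partial_hH^0(u_i,\ell_i,p_0)$. A sufficiently long segment of that slope comes within any prescribed distance of every point of the torus, wherever it starts. For small $\lambda$, the same is true of this graph, over a bounded interval of $\xi^*$ around $\nu\ell_i$. On that interval $\eta^*/\nu=\ell_i'+O(\iota+1/\nu)$, so the integers obtained do define a block. We can thus start with $\xi$ admissible with slope $s'$, and with $\eta$ in the middle half of an admissible interval of slope $s$.

\emph{Iterating.} One round consists of the following operations.
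\begin{enumerate}
\item[(i)] Extend on the left. If $\beta/\alpha$ was bounded below by a constant, we now have $\alpha/\beta=O(1/\nu)$.
\item[(ii)] Slide the new $\xi$ to the center of an admissible interval of slope $s$. The phase $\eta$ moves by $O(1/\nu)$ and stays admissible.
\item[(iii)] Extend on the right.
\item[(iv)] Slide the new $\eta$ to the center of an admissible interval. Use slope $4s$ if $\beta/\alpha>w/160$, and slope $s/4$ otherwise.
\end{enumerate}
After (iii) of the first round, $\beta/\alpha$ is within a factor $2$ of $s'/(s|\partial_hH^0|)$, so it is at most $w/20$. Each later round multiplies it by a number in $[\frac18,\frac12]$ if it exceeded $w/160$, and by a number in $[2,8]$ otherwise. At the end of every round it therefore lies between a positive constant and $w/20$. In particular, (iv) moves $\xi$ by at most $w/2$, so $\xi$ stays admissible and the next round can begin. After $k$ rounds we have the required block.
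\end{proof}

A \emph{word} is a finite sequence of chains and blocks, joined where necessary by the connecting chains constructed above. Given $p$, the two outer boundary phases, and the phase $u$ of each fold, Lemma~\ref{lem:chain} determines all levels successively. A \emph{solution} of the word is a choice for which every mismatch vanishes. It is an orbit segment of (\ref{return}).

For $\|p-p_0\|\le\iota/2$ and large $k$, let $\B_i(p)$ be the block given by Lemma~\ref{lem:tune} for the parameter $p_i=p-2^{-k}V_i$. By (F2) and (F3), for all boundary values and all $p'$,
\begin{equation}\label{threshold}
F_i^{\max}(\xi,\eta,p')=V_i\Tp(p'-p_i)+O(\lambda\|p'-p_i\|)+O(4^{-k}).
\end{equation}

\begin{proposition}\label{prop:lock}
A word whose blocks are $\B_1(p),\B_2(p),\B_3(p)$, possibly repeated, has a solution at $p$ for any outer boundary phases. In every solution at $p$, the fold phase of $\B_i(p)$ is within $O(2^{-k/2})$ of a number that depends only on the block and $p$. If any word containing all three blocks has a solution at $p'$, then $\|p'-p\|=O(2^{-k})$.
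\end{proposition}

\begin{proof}
At $p'=p$, the right side of (\ref{threshold}) is positive and of order $2^{-k}$. Let $u_i^*$ maximize $F_i(u;0,0,p)$. Changing the boundary values changes $F_i$ by $O(4^{-k})$. Hence $F_i>0$ at $u_i^*$, and $F_i<0$ at the right end of $U_i$, whatever the other phases are. The Poincar\'e--Miranda theorem gives a common zero of the mismatches. By (F1), every zero of $F_i$ is within $O(2^{-k/2})$ of $u_i^*$.

A solution at $p'$ requires $F_i^{\max}\ge0$ for all three types. Lemma~\ref{lem:folds}(c) and (\ref{threshold}) then give $(c_V-O(\lambda))\|p'-p\|\le O(2^{-k})$.
\end{proof}

\subsection{Memory of the filter}\label{sec:memory}

\begin{theorem}\label{thm:main}
There is an open set $\mathcal O$ of pairs $(J,\rho)$ with the following properties.
\begin{enumerate}
\item[(a)] If $J^0$ is diagonal with strictly increasing entries and $\rho_1\rho_2\rho_3\ne0$, then $(I_{3\times3}+tJ^0,\rho)\in\mathcal O$ for all sufficiently small $t>0$.
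\item[(b)] Let $(J,\rho)\in\mathcal O$, let $\delta>0$ be sufficiently small, and fix any $P$ and $\tau$. There are $c,\gamma,r_0>0$ such that the following holds for $0<r\le r_0$ and all $T\ge T_0(r)$. For every guaranteed filter with at most $\gamma T$ bits, there is a consistent record $y_0,\dots,y_N$, with $N\le T$, on which
\[
\diam\hat\X_N\ge cr,\qquad\text{while}\qquad
\diam\X_N((1+\eps)r)\le5\sqrt\eps\,r+2^{-\gamma T}\quad\text{for all }\eps\in[0,1].
\]
\end{enumerate}
Consequently, for every $R\ge1$ and every $\eps\in(0,1]$ with $\sqrt\eps<c/(6R)$, the least memory of an $(R,\eps)$-optimal filter is $\Theta(T)$ bits.
\end{theorem}

\begin{proof}
For each $\kappa_0\ne1$, the preceding results apply when $\rho_2\ne0$ and $|\kappa-\kappa_0|+1/\nu$ is less than some positive number. Let $\mathcal O$ be the union of these open sets. In (a), as $t\to0$, we have $\nu\to\infty$, and $b_1,b_3$ have positive limits. By (\ref{amp}), $\kappa$ tends to a finite positive limit different from $1$. This proves (a).

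For (b) we use a fooling argument, as in communication complexity~\cite{KN}. Two records that lock different parameters must lead to the same memory state. We give them a common continuation, after which the first determines the state almost exactly and the second allows a state at distance $cr$ from it.

From now on, constants may depend on the body, $\delta$, $P$ and $\tau$, but not on $r$, $\eps$ or the large integer $k$. The return time is bounded above and away from zero. It is a Lipschitz function of $(\ph,h,p)$, and so is the increment of $\chi$ between crossings.

\emph{Step 1: two records with the same memory.} Consider the word
\[
\W(p)=\Z^{Mk}\,\B_1(p)\,\B_2(p)\,\B_3(p)\,\Z^k\,\big|\,\Z^k,
\]
where the bar marks one crossing of the section. We lift solutions of words beginning with $\W(p)$ to solutions of (\ref{eom}), by placing the marked crossing at time $N_0\tau$ with $\chi=0$. Choose $N_0=O(k)$ so that all three blocks occur after time $\tau$. Then choose the constant $M$ so that the word begins before time $0$. These choices are independent of $p$, and the lifts are trajectories by Proposition~\ref{prop:map}. In all the solutions that we construct, the left boundary phase is $0$.

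Take a solution of $\W(p)$ at $p$, and let $y^p$ be its exact samples at $j=0,\dots,N_0$. Any solution at $p$ of a longer word beginning with $\W(p)$ differs from it by $O(2^{-k/2})$ at each crossing up to the marked one. This follows from Proposition~\ref{prop:lock} and the decay in Lemma~\ref{lem:chain}(a). Summing the differences of the return times and of the increments of $\chi$, we find that the samples of the longer solution are within $O(k2^{-k/2})$ of $y^p$.

Let $p$ range over $p_0+j2^{-k/2}V_1$, for integers $0\le j\le2^{k/4}$. If the filter has at most $k/4$ bits, two records $y^p,y^{p'}$ lead to the same memory state. We order them so that
\[
p'=p+\Delta V_1,\qquad 2^{-k/2}\le\Delta\le2^{-k/4}.
\]

\emph{Step 2: a one-sided bound.} Let $\bar x$ be the trajectory of a solution of $\W(p)\B_1(p)$ at $p$. Cut the outgoing chain of the last block at the shortest length for which $\beta\le2^{-k/2}$. This is possible by (F3). By Lemma~\ref{lem:chain}(c), the resulting $\beta$ is also at least a constant times $2^{-k/2}$. Call the shortened block $\B'$ and its mismatch $F'$. Let $\bar u,\bar\xi,\bar\eta$ be its fold phase and boundary phases along $\bar x$.

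The mismatch of the uncut block vanishes at $\bar u$ and has maximum $O(2^{-k})$. By (F1), its derivative at $\bar u$ is $O(2^{-k/2})$. Holding the phase at the cut fixed changes this derivative by $O(\beta)$. Applying (F1) again, we obtain
\begin{equation}\label{tip}
F'(\bar u;\bar\xi,\bar\eta,p)=0,\qquad \max_uF'(u;\bar\xi,\bar\eta,p)=O(2^{-k}).
\end{equation}
Let $\sigma$ be the sign of $\partial_\eta F'$. Consider any solution, at any parameter, of a word that contains the three blocks $\B_i(p)$ and ends with $\B'$. Its parameter is within $O(2^{-k})$ of $p$, by Proposition~\ref{prop:lock}. If its last phase has $\sigma(\eta-\bar\eta)<0$, then (\ref{tip}), (F2) and (F3) give $0\le O(2^{-k})-\frac12\beta|\eta-\bar\eta|$. In all cases, therefore,
\begin{equation}\label{oneside}
\sigma(\eta-\bar\eta)\ge-O(2^{-k/2}).
\end{equation}

\emph{Step 3: a trajectory on the other side.} Set $\eta'=\bar\eta-\sigma c_3r$, with a small constant $c_3>0$ to be chosen. For small $r$, large $k$ and every $\xi$,
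\[
F'(\bar u;\xi,\eta',p')\ge\tfrac12\Delta\|V_1\|^2-2\beta c_3r-O(4^{-k})>0,
\]
because $\Delta\ge2^{-k/2}\ge\beta$. The Poincar\'e--Miranda argument of Proposition~\ref{prop:lock} now gives a solution of $\W(p')\B'$ at $p'$, with last phase $\eta'$. Let $x'$ be its trajectory.

At its last fold phase $u'$, we have $F'(u';\bar\xi,\bar\eta,p)=O(2^{-k/4})$. Thus $|u'-\bar u|=O(2^{-k/8})$, by (\ref{tip}) and (F1). The words of $x'$ and $\bar x$ agree from $\Z^k|\Z^k$ onward. By Lemma~\ref{lem:chain}(a), from the marked crossing on, the two solutions differ by $O(2^{-k/8}+4^{-l}c_3r)$ at the $l$th crossing from the end of $\B'$. The sum of these differences is $O(k2^{-k/8}+c_3r)$.

Let $N\tau$ be the first sampling time at least $\tau$ after $\bar x$ makes the last crossing of $\B'$. Then $N=O(k)$. For $k$ large in terms of $c_3r$,
\begin{equation}\label{close}
d(x'_j,\bar x_j)=O(c_3r),\qquad N_0\le j\le N.
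\end{equation}

\emph{Step 4: the common continuation.} Put $y_j=\bar x_j$ for $N_0<j<N$. For a state near $\bar x_N$, let $\eta$ be the phase obtained by flowing back to the section near that last crossing. This function is a smooth submersion. By compactness, its gradient is bounded away from zero and its first two derivatives are bounded, uniformly in our construction. Use coordinates $v$ centered at $\bar x_N$, rotated so that
\begin{equation}\label{eta}
\sigma(\eta-\bar\eta)=av_1+O(\|v\|^2),
\end{equation}
with $a$ between two positive constants.

Choose $y_N$ with $d(\bar x_N,y_N)=r$ such that the gradient of $d(\cdot,y_N)$ at $\bar x_N$ points along the positive $v_1$ axis. Such a point exists for small $r$. Indeed, the map from the direction of $y_N$ to the direction of this gradient is within $O(r)$ of the antipodal map, and is therefore onto. For $\|v\|=O(r)$, Taylor's formula gives
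\begin{equation}\label{ball}
d(x,y_N)^2=r^2+2r'v_1+(1+O(r))\|v\|^2,\qquad r'=(1+O(r))r.
\end{equation}
By (\ref{close}) and (\ref{eta}), the point $x_N'$ has $\|v\|=O(c_3r)$ and $v_1=-c_3r/a+O(c_3^2r^2)$. Fix $c_3$ so small that (\ref{close}) and (\ref{ball}) give $d(x_j',y_j)\le r$ for $N_0<j\le N$, and that $d(x_N',\bar x_N)\ge cr$ for a constant $c>0$.

By Step 1, the record $(y^p,y_{N_0+1},\dots,y_N)$ is consistent with $\bar x$, and $(y^{p'},y_{N_0+1},\dots,y_N)$ is consistent with $x'$. The filter has the same output on both. This output contains $\bar x_N$ and $x_N'$, so its diameter is at least $cr$.

\emph{Step 5: the exact feasible set.} Take any trajectory that agrees with the first record within $(1+\eps)r$. It is within $O(r)$ of $\bar x$ at all samples, and hence throughout $[0,N\tau]$. For small $r$, it crosses the section within $O(r)$ of each crossing of $\bar x$, from the first block to the end of $\B'$. These crossings satisfy (\ref{chain}) with the same integers and the same local functions. They therefore solve that part of the word, and (\ref{oneside}) applies.

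By (\ref{eta}), the final state has $v_1\ge-O(\|v\|^2+2^{-k/2})$. Substitute this in (\ref{ball}) and use $(1+\eps)^2\le1+3\eps$. For small $r$ we obtain
\[
\|v\|^2\le4\eps r^2+2^{-k/2}.
\]
Hence $\diam\X_N((1+\eps)r)\le5\sqrt\eps\,r+3\cdot2^{-k/4}$.

Finally, take $k$ to be the integer part of a small constant times $T$, so that $N\le T$. Choose $\gamma$ so that $\gamma T\le k/5$ for large $T$. This proves (b). The last assertion follows from (b) and the filter of Section~\ref{sec:filters}.
\end{proof}

The last measurement alone gives a set of diameter about $2r$. On the record in the theorem, the filter gains only a constant factor over this, although the exact feasible set is exponentially small. An ellipsoid is described by $27$ numbers. No guaranteed filter that stores a fixed number of ellipsoids, or of any other sets with finitely many parameters, can be near-optimal with $o(T)$ bits per parameter.

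The theorem counts bits, so it does not exclude a few numbers stored to a precision that grows linearly with $T$. It is a worst-case statement, and it assumes exact dynamics without disturbances, as \cite{SLLM} does. The constants $c,\gamma,r_0$ depend on $\delta$. Smallness of $\delta$ is a matter of scale: replacing $(\omega,t,\delta)$ by $(s\omega,t/s,s^2\delta)$ gives the result for any weight, when the body tumbles fast enough.

\section{Attitude estimation without gravity}

We now set $\delta=0$ and allow any $J_1<J_2<J_3$. The set $\K$ is then invariant. It contains the separatrices and the unstable spins, so nearby trajectories can still separate exponentially.

\subsection{Description of the flow}

The spatial momentum $C\Pi$ is constant. Cover its possible directions by finitely many charts, each with a smooth reference frame for the angle $g$. The state is then a smooth function of $(C\Pi,\n,g)$. We regard $g$ as a real variable satisfying (\ref{gdot}), and compare nearby trajectories in the same chart.

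A \emph{passage} is a time at which $n_2=0$. On $\K$, the derivative $\dot n_2=G(a_1+a_3)n_1n_3$ is bounded away from zero at passages. By the classical solution of Euler's equations, a steady spin has no passage, a separatrix motion has one, and all other motions have equally spaced passages. In the last case, $n_1^2$ and $n_2^2$ repeat after one passage, and $\n$ repeats after two. Let $a(t)$ be an integer counter that increases by one at each passage, and let $t_a$ be the passage with number $a$.

Let $f(\n)$ be the time integral of the last term in (\ref{gdot}), starting from the point at which $|n_2|$ is largest on the current arc between passages. On a separatrix, this point is the limiting saddle. The integrand is quadratically small at the hyperbolic points $\pm e_2$. Hence $f$ is bounded, and $f\to0$ as $\n\to\pm e_2$. The function $g-Gt/J_2-f$ is constant between passages, and it has the same jump at each of them. Consequently each trajectory has a vector $\vartheta\in\R^7$ such that
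\begin{equation}\label{readings}
t_a=\vartheta_1+a\vartheta_2,\qquad g(t_a)=\vartheta_3+a\vartheta_4,\qquad
g(j\tau)-f(\n(j\tau))=\vartheta_5+a(j\tau)\vartheta_6+j\vartheta_7.
\end{equation}
We call these three quantities \emph{readings}. Up to time $O(T)$, each reading equals $q\Tp\vartheta$ for an integer vector $q$ of norm $O(T)$.

\begin{lemma}\label{lem:read}
For every $\eps_1>0$ there are an integer $W\ge2$ and a number $\eps_2\in(0,\tau)$ with the following property. Two trajectories with $\eps_2$-close initial states are $\eps_1$-close at time $j\tau$ in each of these cases:
\begin{enumerate}
\item[(a)] $j\le2W$;
\item[(b)] each has a passage within $2W\tau$ of $j\tau$, the signs of $n_1,n_3$ agree at these passages, and their first two readings are $\eps_2$-close;
\item[(c)] neither has a passage within $W\tau/2$ of $j\tau$, the signs of $n_2(j\tau)$ agree, and their third readings are $\eps_2$-close.
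\end{enumerate}
Moreover, for $T\ge2$ there is a set of $T^{O(1)}$ trajectories such that every trajectory is $\eps_1$-close to one of them at all samples $j\le T$.
\end{lemma}

\begin{proof}
Only the steady spins $\n=\pm e_2$ have no passage. By compactness, in case (c) both directions $\n(j\tau)$ are as close to the same saddle as we wish when $W$ is large. Both values of $f$ are then small. This proves (c) for large $W$ and small $\eps_2$. At a passage, the state is a continuous function of $g$, the conserved quantities, and the signs of $n_1,n_3$. With $W$ fixed, (a) and (b) follow for small $\eps_2$ from uniform continuity of the flow on bounded time intervals.

For the last assertion, consider only passages in $[0,(T+2W)\tau]$. Start the counter at zero, take $g(0)\in[0,2\pi)$, and set unused entries of $\vartheta$ to zero. Then $\|\vartheta\|=O(T)$. Classify trajectories by the initial state to accuracy $\eps_2$, the number of passages, the signs of the components of $\n$ at time zero and at the first two passages, and $\vartheta$ to accuracy a small constant times $\eps_2/T$. There are $T^{O(1)}$ classes. Two members of a class satisfy (a), (b) or (c) at every sample, so one representative of each class suffices.
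\end{proof}

\subsection{Filtering procedure}

Apply Lemma~\ref{lem:read} with $\eps_1=\eps r/8$. The filter stores one representative trajectory, called the \emph{anchor}, the last $2W$ rounded measurements, and an \emph{archive} of older rounded measurements with their indices. A \emph{candidate} is a trajectory that fits all stored measurements and is within $4r$ of the anchor at all samples so far. Initially every trajectory is a candidate. The output is the set of current states of the candidates.

When $y_N$ arrives, the filter selects a candidate that fits $y_N'$, and makes its representative the new anchor. It then tests the index $j=N-2W$, if $j\ge0$. A \emph{witness} for $j$ is a trajectory that fits the archive, is within $20r$ of the anchor at samples $0,\dots,N$, and satisfies $d(x_j,y_j')>(1+\eps/2)r$. The measurement $y_j'$ is archived if a witness exists, and is discarded otherwise.

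The bound on the archive below uses a counting argument of the kind used for the eluder dimension~\cite{RVR}, together with the determinant exchange of~\cite{AK}.

\begin{theorem}\label{thm:free}
Let $\delta=0$. For all sufficiently small $r$, every $\eps\in(0,1]$ and every $T\ge2$, this filter satisfies (\ref{sandwich}) on all consistent records with $N\le T$. It stores $O(\log T)$ measurements and uses $O(\log^2T)$ bits. The implied constants may depend on $r$ and $\eps$.
\end{theorem}

\begin{proof}
We show by induction that the true trajectory is a candidate, and that all candidates agree with the record within $(1+\eps)r$. If this holds before $y_N$ arrives, then the selection is possible, and the new anchor is within $4r$ of the true trajectory at samples $0,\dots,N$. Thus the true trajectory remains a candidate. Every new candidate is within $20r$ of each anchor used so far, at all samples up to the time that anchor was chosen. If it violated a discarded $y_j'$ by more than $(1+\eps/2)r$, it would have been a witness for $j$. Together with (\ref{round}), this completes the induction and proves (\ref{sandwich}).

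It remains to count the archived indices $j>2W$. Choose a witness for each. It stays within $O(r)$ of the true trajectory on $[0,(j+2W)\tau]$. For small $r$, the passages of the two correspond away from the ends of this interval, with time differences less than $\tau$. We choose the counter and the lift of $g$ on the witness to match those of the true trajectory.

If the true trajectory has a passage within $W\tau$ of $j\tau$, attach to $j$ the integer vectors of the first two readings of that passage. Otherwise attach the vector of the third reading. Any two witnesses for indices at least $j$ then satisfy the passage and sign conditions of Lemma~\ref{lem:read}(b) or (c), respectively. Their readings on the vectors attached to $j$ are within $O(1)$ of the true readings.

Process the archived indices in order, maintaining a linearly independent set of attached vectors. If a vector attached to the current index lies outside its span, add that vector. Otherwise, if such a vector has a coefficient of magnitude greater than $2$, exchange it for the corresponding member. Make at most one change per index. There are at most seven additions. Each exchange more than doubles the volume spanned by the set, which lies between $1$ and $O(T^7)$ because the vectors are integral. Hence there are $O(\log T)$ changes.

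Consider a run of archived indices with no change, and take $j<j'$ in it. The witness for $j'$ fits $y_j'$, while the witness for $j$ violates it by more than $(1+\eps/2)r$. The two are therefore not $\eps_1$-close at sample $j$. By Lemma~\ref{lem:read}, either their initial states or one of their readings attached to $j$ differ by more than $\eps_2$. In the second case, their readings on some maintained vector differ by more than $\eps_2/14$. The initial states, and the deviations of these readings from the true ones, lie in a bounded set of fixed dimension. Each run thus has bounded length.

The archive has $O(\log T)$ entries of $O(\log T)$ bits each. The anchor takes $O(\log T)$ bits, and the recent measurements take $O(1)$.
\end{proof}

If an ellipsoid is required, the filter can return one of least trace containing its output. By (\ref{sandwich}), this trace is no larger than that of any ellipsoid containing $\X_N((1+\eps)r)$. The theorem bounds the memory carried between measurements, and makes no claim about running time.

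\section{Conclusion}

The memory needed for near-optimal guaranteed attitude estimation has been determined, up to a constant factor, for an open set of 3D pendulums. It is linear in the number of measurements, however large the constant loss of accuracy allowed, provided the allowance on the error bound is correspondingly small. Minimizing an uncertainty ellipsoid at each step therefore cannot give an estimator that is near-optimal over time with sublinear memory, and neither can any other representation. For the same tumbling body without gravity, polylogarithmic memory suffices. The lower bound uses a large ratio of spin rate to instability rate, and whether it holds for every nonintegrable pendulum remains open.

\appendix

\section{Splitting of the separatrices}\label{app:mel}

This calculation is classical \cite{Zig}; we include it because the two amplitudes are needed explicitly. The function $e=\frac12(a_1\Pi_1^2-a_3\Pi_3^2)$ is a first integral of the free body and is critical at the saddles. Without gravity, $e=(1-G^2)/(2J_2)$ on the scaled energy level, so $I=J_2e+O(e^2)$. By Melnikov's formula, the first order term in (\ref{global}) is $J_2$ times the integral of
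\[
\dot e=\tilde\delta\,(\omega-\Pi/J_2)\Tp(\Gamma\times\rho)
\]
along the unperturbed arc. With $\lambda_0=\sqrt{a_1a_3}$, the arcs are
\[
\n=(b_1\sech\lambda_0t,\ \pm\tanh\lambda_0t,\ \pm b_3\sech\lambda_0t),\qquad
\omega=\n/J_2+\lambda_0\sech(\lambda_0t)\,\mathbf c,
\]
where $\mathbf c=(b_3,0,\mp b_1)$ is a unit vector orthogonal to $\n$. Write
\[
\Gamma=\tilde\mu\,\n+\sqrt{1-\tilde\mu^2}\,(\cos\phi\ \mathbf c+\sin\phi\ \mathbf c\times\n).
\]
The equation $\dot\Gamma=\Gamma\times\omega$ gives $\phi=\phi_0+t/J_2$. The phase $\phi_0$ differs by a constant from the value of $g$ on the exit section. Since $\dot\n=\lambda_0\sech(\lambda_0t)\,\n\times\mathbf c$, we have
\[
\dot e/\tilde\delta=-\tilde\mu\,\rho\Tp\dot\n-\sqrt{1-\tilde\mu^2}\,\lambda_0\sech(\lambda_0t)\sin\phi\ \rho\Tp\n.
\]
The first term integrates to $\mp2\rho_2\tilde\mu$. For the second, put $s=\lambda_0t$ and use
\[
\int_{\R}\sech^2s\,\cos\nu s\,ds=\frac{\pi\nu}{\sinh(\pi\nu/2)},\qquad
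\int_{\R}\sech s\,\tanh s\,\sin\nu s\,ds=\frac{\pi\nu}{\cosh(\pi\nu/2)}.
\]
Its integral is
\[
-\pi\nu\sqrt{1-\tilde\mu^2}\left(\frac{b_1\rho_1\pm b_3\rho_3}{\sinh(\pi\nu/2)}\sin\phi_0\pm\frac{\rho_2}{\cosh(\pi\nu/2)}\cos\phi_0\right),
\]
which gives (\ref{global}) and (\ref{amp}).

\section{Solution of the chain equations}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Every solution lies in the cube $|h_j-2\pi m_j/\nu|\le20/\nu$. After division by $\nu$, equations (\ref{chain}) define a map of this cube into itself, with Lipschitz constant $O(1/\nu)$ in the maximum norm. This gives existence and uniqueness. Each component of the map depends on boundedly many variables, and its first and second derivatives are $O(1/\nu)$. Implicit differentiation gives the same bounds for the solution.

Put $v_j=\partial_\xi h_j$. Differentiation of (\ref{chain}) gives
\[
(\nu-d_0)v_0=-1+f_0v_1,\qquad (\nu-d_j)v_j=-e_jv_{j-1}+f_jv_{j+1}\quad(1\le j\le k).
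\]
Here $d_j=\partial_h\ph_{j+1}-\partial_{h'}\psi_j$, $e_j=\partial_h\psi_j$ and $f_j=\partial_{h'}\ph_{j+1}$, with the boundary phases treated as constants. These coefficients are bounded, and $|e_j|$ is bounded below. The solution is
\[
v_0=\frac{-1}{\nu-d_0-f_0q_1},\qquad v_j=q_jv_{j-1},\qquad q_j=\frac{-e_j}{\nu-d_j-f_jq_{j+1}},\qquad q_{k+1}=0.
\]
Each $|q_j|$, $1\le j\le k$, lies between two positive constants times $1/\nu$. This gives the decay in (a), and shows that $v_k\neq0$. The same argument from the other end applies to $\eta$.

Now compare two choices of boundary values at the same $p$, and denote differences by $\Delta$. The decay estimates give $\sum_j|\Delta h_j|=O(1/\nu)$. The differences of all the coefficients therefore also have sum $O(1/\nu)$. The recursion for $q_j$ yields
\[
\sum_j\big|\Delta\log|q_j|\big|\le O(1/\nu)+O(\nu^{-2})\sum_j\big|\Delta\log|q_j|\big|.
\]
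The left side is thus $O(1/\nu)$, independently of $k$. Since $v_0=-(1+O(1/\nu))/\nu$, this proves (b).

When a step is added on the left, the old boundary phase becomes the function $\psi$ of that step. Its derivative in the new boundary phase is $-\partial_h\psi/\nu+O(\nu^{-2})$. The chain rule and (b) give (c). The right end is treated in the same way.
\end{proof}

\end{document}
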